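\documentclass[a4paper,11pt]{article}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fastomp}{\textsc{Fast}\textsubscript{\textsc{omp}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sA}{\mathsf{A}}
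\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sX}{\mathsf{X}}

\title{\textbf{Fast Feature Selection with a Single Gradient}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit parallel feature selection under a $p$-system constraint, for objectives with restricted strong concavity $m$ and restricted smoothness $M$. The main theorem of Quinzan et al.\ states that this problem can be approximated with few rounds of gradient and feasibility queries. We give a self-contained proof of about one page, which meets all of their approximation ratios and query bounds. The proof uses a simpler algorithm, which evaluates the gradient once and achieves the stronger ratio $(1-\varepsilon)^2m/(pM)$ on every run. A change of algorithm is necessary: we show by counterexamples that the original algorithm, as printed, satisfies neither of the two ratios claimed for it.
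\end{abstract}

\section{Introduction}
We consider the task of choosing the features of a model when only some feature sets are allowed. Let $l\colon\mathbb{R}^n\to\mathbb{R}$ measure how well a parameter vector fits the data, and let $\bb^{(\sS)}$ be the best parameter vector supported in $\sS\subseteq[n]$. The value of $\sS$ is
\begin{equation}\label{eq:f}
f(\sS)\coloneqq l(\bb^{(\sS)})-l(\zero).
\end{equation}
Given a family $\I$ of feasible sets, the goal is to find a member of $\I$ whose value is close to
\begin{equation}\label{eq:problem}
\OPT\coloneqq\max_{\sS\in\I}f(\sS).
\end{equation}
For the $r$-sparsity constraint $\I=\{\sS\colon|\sS|\le r\}$, guarantees are known for greedy selection and matching pursuit \citep{elenberg}, and for parallel methods \citep{qian,sakaue}. \citet{quinzan} study the larger class of $p$-systems, which includes matroids and several fairness constraints. We refer to their paper as [Q], with the numbering of its arXiv version.

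Their main result, [Q, Theorem~1.1], asserts that there is a randomized algorithm whose output $\sS^*$ satisfies, for a given $0<\varepsilon<1$,
\begin{equation}\label{eq:Qp}
\E[f(\sS^*)]\ge\frac1{1+p}\left(1-\exp\left\{-(1-\varepsilon)^2\frac{m^3}{M^3}\right\}\right)\OPT,
\end{equation}
and which needs $\bigo(\varepsilon^{-2}\log n)$ rounds of gradient queries and $\bigo(\varepsilon^{-2}\sqrt r\log n)$ expected rounds of feasibility queries. Here, $r$ is the rank of $\I$, and $m,M$ are the concavity and smoothness parameters of $l$. The explicit exponent is taken from [Q, Theorem~4.1], which claims \eqref{eq:Qp} for a specific algorithm called \fastomp{}. Under an $r$-sparsity constraint, that theorem also claims
\begin{equation}\label{eq:Qs}
\E[f(\sS^*)]\ge\left(1-\exp\left\{-(1-\varepsilon)^2\frac{m^2}{M^2}\right\}\right)\OPT.
\end{equation}
The analysis follows the gradient as the model is re-trained on a growing random set. It goes through ten auxiliary statements, treats two stopping conditions separately, and cites a further theorem for the feasibility rounds. This raises a question: \emph{Is any re-training needed for these guarantees?}

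\paragraph{Our Contribution.} We show that none is needed, and obtain a short proof of the following result.

\begin{theorem}[informal]\label{thm:informal}
For every $0<\varepsilon<1$, one gradient query and an expected $\bigo(\varepsilon^{-1}\sqrt r\log(n/\varepsilon))$ rounds of feasibility queries suffice to find a set $\sS^*\in\I$ that always satisfies
\[
f(\sS^*)\ge\frac{(1-\varepsilon)^2}{p}\,\frac mM\,\OPT.
\]
\end{theorem}

This proves [Q, Theorem~1.1] in full, with both ratios \eqref{eq:Qp} and \eqref{eq:Qs} and with every query bound of [Q, Theorem~4.2]. We do not prove that \fastomp{} itself attains these ratios, because this is false. In Appendix~\ref{app:examples} we show that it violates \eqref{eq:Qp} on a least-squares instance with $79$ features, and that its ratio can tend to zero even under a sparsity constraint. We are not aware of an earlier counterexample, or of another proof of the theorem for $p$-systems.

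The closest earlier work is by \citet{sakaue}, who shows that one gradient gives the ratio $m/M$ under a sparsity constraint. Thus the existence of an algorithm with guarantee \eqref{eq:Qs} was already known. Replacing $f$ by an additive function is called modular approximation \citep{cevher}. \citet{fujii} analyzes it for matroids, matroid intersections and $p$-exchange systems, with a loss of order $m^2/M^2$. Such oblivious methods are set aside in [Q, Section~4] on the grounds that they need $\Omega(r)$ sequential feasibility queries on a general $p$-system. Our observation is that this obstacle disappears once the weights are rounded.

\paragraph{Technical Overview.} The proof has three steps. First, $f$ agrees with an additive function $w$ up to scaling and a factor $M/m$. This is the case of the empty set in an inequality of \citet{elenberg} and \citet[Lemma~1]{sakaue}. Second, a set that is maximal in each of a few level sets of $w$ has nearly a $1/p$ fraction of the optimal weight. This is the classical greedy argument of \citet{jenkyns} and \citet{korte}, with geometric thresholds as in \citet{badanidiyuru}. Third, such a set can be built from the random feasible prefixes of \citet{karp}. As in their work, a prefix tends either to be long or to eliminate many candidates. We count these two outcomes over all thresholds at once, which gives the required dependence on $r$. All three steps are proved from the definitions in Appendices~\ref{app:approx} and~\ref{app:rounds}, which are independent of Appendix~\ref{app:examples}.

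\section{Preliminaries}
\emph{Notation.} We keep the notation of [Q]. The unit vectors of $\mathbb{R}^n$ are $\mathbf e_1,\dots,\mathbf e_n$, the indicator vector of a set $\sT$ is $\one_\sT$, and $\bx_\sT$ is the restriction of $\bx$ to $\sT$. The features that can be added to $\sS$ form the set $\Cond(\sS)\coloneqq\{s\notin\sS\colon\sS\cup\{s\}\in\I\}$.

\subsection{Problem Formulation}
Let $\Omega_k$ be the set of pairs $(\bx,\by)$ such that each of $\bx$, $\by$ and $\bx-\by$ has at most $k$ non-zero entries.

\begin{definition}[RSC, RSM \citep{negahban}]\label{def:rsc}
Let $0<m\le M$. A differentiable function $l$ is \emph{$(M,m)$-(smooth, strongly concave)} on $\Omega_k$ if all $(\bx,\by)\in\Omega_k$ satisfy\footnote{The squares are missing from [Q, Definition~2.1], but they are used in the proofs there. Our reading of $\bx_\sT$ also follows those proofs. We do not ask $l$ to be positive, since strong concavity makes it unbounded below.}
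\[
-\frac M2\|\by-\bx\|_2^2\le l(\by)-l(\bx)-\langle\nabla l(\bx),\by-\bx\rangle\le-\frac m2\|\by-\bx\|_2^2.
\]
\end{definition}

A \emph{base} of a set $\sV\subseteq[n]$ is an inclusion-wise maximal feasible subset of $\sV$.

\begin{definition}[$p$-Systems \citep{jenkyns}]\label{def:psystem}
A non-empty family $\I$ of subsets of $[n]$ is a \emph{$p$-system} if it is closed under taking subsets, and $|\sS|\le p|\sU|$ whenever $\sS$ and $\sU$ are bases of the same set. Its \emph{rank} is $r\coloneqq\max_{\sS\in\I}|\sS|$.
\end{definition}

We exclude trivial instances by assuming $n\ge2$ and $r\ge1$, so that $p\ge1$. Matroids, and in particular sparsity constraints, are $1$-systems.

\subsection{The Computational Model}
There are two oracles. On input $\sS$, the \emph{gradient oracle} returns $\nabla l(\bb^{(\sS)})$, and the \emph{independence oracle} reports whether $\sS\in\I$. A \emph{round} is a collection of polynomially many queries, all chosen before any of them is answered. We count the rounds of the two oracles separately.

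\section{Algorithmic Overview}
Algorithm~\ref{alg} queries the gradient at $\bb^{(\emptyset)}=\zero$ and uses its squared entries as fixed weights $w_s$. We write $w(\sT)\coloneqq\sum_{s\in\sT}w_s$. The algorithm does not need to know $m$, $M$, $p$ or $r$.

\begin{algorithm}[ht]
\caption{Selection with a single gradient}\label{alg}
$\sS\gets\emptyset$, $K\gets\lceil\varepsilon^{-1}\ln(n/\varepsilon)\rceil$, and $w_s\gets\langle\nabla l(\zero),\mathbf e_s\rangle^2$ for all $s\in[n]$\;
\For{$i=0,1,\dots,K$}{
$t_i\gets(1-\varepsilon)^i\max\{w_s\colon s\in\Cond(\emptyset)\}$ and $\sV_i\gets\{s\in[n]\colon w_s\ge t_i\}$\;
\While{$\sX\coloneqq\sV_i\cap\Cond(\sS)$ is not empty}{
list $\sX$ in uniformly random order $a_1,\dots,a_{|\sX|}$\;
$J\gets\max\{j\colon\sS\cup\{a_1,\dots,a_j\}\in\I\}$\;
$\sS\gets\sS\cup\{a_1,\dots,a_J\}$\;
}}
\Return $\sS^*\coloneqq\sS$\;
\end{algorithm}

\paragraph{Phases and steps.} We call an iteration of the For-loop a \emph{phase}, an iteration of the While-loop a \emph{step}, and $\sX$ the \emph{pool} of the step. Phase $i$ extends the current solution to a base of $\sV_i$. The approximation guarantee holds for any choice of these bases, so the randomness matters only for the number of rounds.

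\paragraph{Calls to the independence oracle.} The set $\Cond(\sS)$ is computed at the start and after each step, and it is stored between phases. This takes one round of at most $n$ queries each time. The index $J$ is found in one more round, by testing all prefixes in parallel.

\section{Approximation Guarantees}
We now state the formal version of Theorem~\ref{thm:informal}. Its assumption is on $\Omega_r$, and is therefore implied by the assumption on $\Omega_{2r}$ made in [Q].

\begin{theorem}\label{thm:approx}
Let $\I$ be a $p$-system of rank $r$, let $l$ be $(M,m)$-(smooth, strongly concave) on $\Omega_r$, and let $0<\varepsilon<1$. Every run of Algorithm~\ref{alg} returns a set $\sS^*\in\I$ with
\[
f(\sS^*)\ge\frac{(1-\varepsilon)^2}{p}\,\frac mM\,\OPT.
\]
In particular, \eqref{eq:Qp} holds, and \eqref{eq:Qs} holds if $\I$ is the $r$-sparsity constraint.
\end{theorem}

We prove this theorem in Appendix~\ref{app:approx}. It also gives a way to repair \fastomp{}. That algorithm only adds features and $f$ is monotone, so it inherits \eqref{eq:Qp} and \eqref{eq:Qs} if it is started from $\sS^*$ instead of $\emptyset$. The next theorem bounds the cost of Algorithm~\ref{alg}.

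\begin{theorem}\label{thm:rounds}
Algorithm~\ref{alg} makes one call to the gradient oracle and at most $(2r+1)n$ calls to the independence oracle. The expected number of rounds of calls to the independence oracle is at most
\[
1+28K\sqrt r=\bigo\big(\varepsilon^{-1}\sqrt r\log(n/\varepsilon)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rounds}. Since $\ln(n/\varepsilon)\le\ln n+\varepsilon^{-1}$, the number of rounds is $\bigo(\varepsilon^{-2}\sqrt r\log n)$, as required. The total numbers of calls are also within the bounds of [Q, Theorem~4.2], which are $\bigo(\varepsilon^{-2}r\log n)$ for the gradient and $\bigo(\varepsilon^{-2}nr\log n)$ for independence.

Decreasing thresholds and random prefixes were combined before for submodular objectives, by \citet{balkanski} for matroids and by \citet{quinzan21} for $p$-systems. Their bounds on the independence rounds are $\tilde\bigo(\sqrt n)$ for fixed $p$ and $\varepsilon$.

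\section{Conclusion}
The guarantees sought in [Q] follow from one quadratic estimate at the origin, a count of level sets, and a union bound. They apply to every fairness criterion that can be written as a $p$-system. Our results concern the worst case only, and they do not contradict the experiments in [Q]. It would be interesting to know how much a few rounds of re-training can improve the ratio on general $p$-systems.

\begin{thebibliography}{99}
\bibitem[Badanidiyuru and Vondr\'ak(2014)]{badanidiyuru}
A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.

\bibitem[Balkanski et~al.(2019)]{balkanski}
E.~Balkanski, A.~Rubinstein, and Y.~Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In \emph{STOC}, 2019. arXiv:1811.03093.

\bibitem[Cevher and Krause(2011)]{cevher}
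V.~Cevher and A.~Krause. Greedy dictionary selection for sparse representation. \emph{IEEE Journal of Selected Topics in Signal Processing}, 5(5), 2011.

\bibitem[Elenberg et~al.(2018)]{elenberg}
E.~R. Elenberg, R.~Khanna, A.~G. Dimakis, and S.~Negahban. Restricted strong convexity implies weak submodularity. \emph{Annals of Statistics}, 46(6B), 2018. arXiv:1612.00804.

\bibitem[Fujii(2020)]{fujii}
K.~Fujii. Approximation guarantees of local search algorithms via localizability of set functions. In \emph{ICML}, 2020. arXiv:2006.01400.

\bibitem[Jenkyns(1976)]{jenkyns}
T.~A. Jenkyns. The efficacy of the ``greedy'' algorithm. In \emph{7th Southeastern Conference on Combinatorics, Graph Theory and Computing}, 1976.

\bibitem[Karp et~al.(1988)]{karp}
R.~M. Karp, E.~Upfal, and A.~Wigderson. The complexity of parallel search. \emph{Journal of Computer and System Sciences}, 36(2), 1988.

\bibitem[Korte and Hausmann(1978)]{korte}
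B.~Korte and D.~Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Annals of Discrete Mathematics}, 2, 1978.

\bibitem[Negahban et~al.(2012)]{negahban}
S.~Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statistical Science}, 27(4), 2012.

\bibitem[Qian and Singer(2019)]{qian}
S.~Qian and Y.~Singer. Fast parallel algorithms for statistical subset selection problems. In \emph{NeurIPS}, 2019.

\bibitem[Quinzan et~al.(2021)]{quinzan21}
F.~Quinzan, V.~Dosko\v{c}, A.~G\"obel, and T.~Friedrich. Adaptive sampling for fast constrained maximization of submodular functions. In \emph{AISTATS}, 2021. arXiv:2102.06486.

\bibitem[Quinzan et~al.(2023)]{quinzan}
F.~Quinzan, R.~Khanna, M.~Hershcovitch, S.~Cohen, D.~G. Waddington, T.~Friedrich, and M.~W. Mahoney. Fast feature selection with fairness constraints. In \emph{AISTATS}, PMLR 206:7800--7823, 2023. arXiv:2202.13718. Cited as [Q].

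\bibitem[Sakaue(2020)]{sakaue}
S.~Sakaue. On maximization of weakly modular functions: Guarantees of multi-stage algorithms, tractability, and hardness. In \emph{AISTATS}, PMLR 108:22--33, 2020. arXiv:1805.11251.

\bibitem[Taylor et~al.(2017)]{taylor}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161, 2017. arXiv:1502.05666.
\end{thebibliography}

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Motivating Examples}\label{app:examples}
This section explains why the algorithm has to be changed. It is not used in the proofs of Theorems~\ref{thm:approx} and~\ref{thm:rounds}.

We first recall \fastomp{} [Q, Algorithm~1]. It starts from $\sS=\emptyset$ and runs at most $\lceil\varepsilon^{-1}\rceil$ outer iterations, stopping early if $\Cond(\sS)=\emptyset$. An outer iteration sets $\sX=\{s\colon\sS\cup\{s\}\in\I\}$ and
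\[
t=(1-\varepsilon)\,\frac mM\,\frac{\|\nabla l(\bb^{(\sS)})_\sT\|_2^2}{|\sT|},
\]
where $\sT\subseteq\sX$ maximizes the norm subject to $|\sT|\le r$. It then repeats the following inner iteration until $\sX$ is empty. Draw a maximal sequence $a_1,a_2,\dots$ from $\sX$, each term uniform among the remaining features that preserve feasibility. Put $\sS_j=\sS\cup\{a_1,\dots,a_j\}$ and
\[
\sX_j=\{s\in\sX\cap\Cond(\sS_j)\colon\langle\nabla l(\bb^{(\sS_j)}),\mathbf e_s\rangle^2\ge t\}.
\]
Replace $(\sS,\sX)$ by $(\sS_{j^*},\sX_{j^*})$, where $j^*$ is the least $j$ with $|\sX_j|<(1-\varepsilon)|\sX|$. Both examples below work whether or not $j^*=0$ is allowed.

\subsection{A Partition Matroid}
The proof of [Q, Lemma~G.10] assumes that the mean squared gradient on $\sT$ is at least its mean on a possibly smaller set. In fact, the threshold can be far below the largest squared entry, and a poor feature can then block a good one.

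\begin{proposition}\label{prop:matroid}
For $0<\varepsilon<1$ and every integer $r\ge\varepsilon^{-1}$, there is an instance with $n=2r-1$ and $p=m=M=1$ on which the expected value of the output of \fastomp{} is less than $2\,\OPT/(\varepsilon r)$.
\end{proposition}

\begin{proof}
Let $\sA=\{1,\dots,r\}$ and $\I=\{\sS\subseteq[n]\colon|\sS\cap\sA|\le1\}$, a partition matroid of rank $r$. Let $l(\bb)=-\frac12\|\by-\bb\|_2^2$, where $y_1=\sqrt{\varepsilon r}$, $y_2=\dots=y_r=1$, and $\by$ vanishes outside $\sA$. Then $f(\sS)=\frac12\sum_{s\in\sS}y_s^2$ and $\OPT=\varepsilon r/2$, and $\nabla l(\bb^{(\sS)})$ agrees with $\by$ outside $\sS$. The first outer iteration has $\sT=\sA$ and
\[
0<t=(1-\varepsilon)\frac{\varepsilon r+r-1}{r}<1.
\]
Hence all features of $\sA$ pass the threshold and stay in $\sX$ until one of them is selected. The algorithm treats them symmetrically, so the selected one is uniform in $\sA$. The expected value of the output is therefore $(\varepsilon r+r-1)/(2r)<1$.
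\end{proof}

For $\varepsilon=1/2$ and $r=40$ the ratio is below $0.1$, whereas \eqref{eq:Qp} requires $(1-e^{-1/4})/2>0.11$.

\subsection{A Sparsity Constraint}
The proof of [Q, Lemma~G.9] assumes that a squared gradient entry cannot grow when features are added. In the next example entries fall and recover in turn, so that each feature is discarded at a moment when its entry is low.

\begin{proposition}\label{prop:sparsity}
Fix $\varepsilon,\theta\in(0,1)$, and let $m=1-\theta$ and $M=1+\theta$. There are sparsity-constrained instances, with $l$ being $(M,m)$-(smooth, strongly concave) on $\Omega_n$, on which the expected approximation ratio of \fastomp{} is arbitrarily small.
\end{proposition}

We build the objective with the following known result.

\begin{theorem}[Corollary~1 by \citet{taylor}]\label{thm:interpolation}
Let $\Lambda>0$. Suppose that finitely many triples $(\bx_i,\bg_i,F_i)\in\mathbb{R}^n\times\mathbb{R}^n\times\mathbb{R}$ satisfy
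\[
F_i-F_j-\langle\bg_j,\bx_i-\bx_j\rangle\ge\frac1{2\Lambda}\|\bg_i-\bg_j\|_2^2\qquad\text{for all }i,j.
\]
Then there is a convex $F\colon\mathbb{R}^n\to\mathbb{R}$ with $\Lambda$-Lipschitz gradient such that $F(\bx_i)=F_i$ and $\nabla F(\bx_i)=\bg_i$ for all $i$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:sparsity}]
Let $L$ be a large integer; all asymptotics are for $L\to\infty$. Put $r=\lceil L\ln L\rceil$, $P=\lceil\varepsilon^{-1}\rceil$ and $\rho=(1-\varepsilon)m/M$. The features are $o_1,\dots,o_L$ together with a disjoint union $\sD=\sG_1\cup\dots\cup\sG_L$, where $|\sG_i|=L^{3(L+1-i)}$. Group indices are read modulo $L$.

\emph{A periodic profile.} Let $\varphi(k)=\ln(1+\operatorname{dist}(k,L\mathbb{Z}))$. We use a discrete form of the familiar fact that the logarithm is unbounded although its translates are $\frac12$-H\"older in the mean square. For every integer $h\ge1$,
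\begin{equation}\label{eq:profile}
\sum_{k=1}^L\big(\varphi(k+h)-\varphi(k)\big)^2\le4\sum_{q\ge1}\ln^2\Big(1+\frac hq\Big)\le4h\int_0^\infty\ln^2\Big(1+\frac1x\Big)dx\eqqcolon Ch.
\end{equation}
Indeed, the distances of $k$ and $k+h$ to $L\mathbb{Z}$ differ by at most $h$, and the smaller one equals $q-1$ for at most four values of $k$. By continuity, choose $c>0$ with
\begin{equation}\label{eq:c}
r+\sum_{k=1}^L\max\{c^2\varphi(k)^2-1,0\}=r/\rho.
\end{equation}
Since $\sum_{k=1}^L\varphi(k)^2=\Omega(L\ln^2L)$, we have $c^2=\bigo(1/\ln L)$.

\emph{The objective.} For $\sS\subseteq\sD$, let $\bd^\sS$ have entry $c\,\varphi(i-|\sS|)$ at $o_i$, entry $-1/n$ on $\sG_{|\sS|}\setminus\sS$, and entry $0$ elsewhere. If $\sS,\sU\subseteq\sD$ differ in $h\ge1$ features, then \eqref{eq:profile} gives
\[
\|\bd^\sS-\bd^\sU\|_2^2\le(Cc^2+1/n)h,\qquad\text{and also}\qquad|\langle\bd^\sU,\one_\sS-\one_\sU\rangle|\le h/n.
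\]
Apply Theorem~\ref{thm:interpolation} with $\Lambda=2\theta$ to the triples $(\one_\sS,\,\theta\one_\sS-\bd^\sS,\,\theta|\sS|/2)$ for $\sS\subseteq\sD$. Its hypothesis reads
\[
\frac{\theta h}2+\langle\bd^\sU,\one_\sS-\one_\sU\rangle\ge\frac1{4\theta}\big\|\theta(\one_\sS-\one_\sU)-(\bd^\sS-\bd^\sU)\big\|_2^2.
\]
Uniformly in $\sS$ and $\sU$, the left side is $(\theta/2+o(1))h$ and the right side is $(\theta/4+o(1))h$, so the hypothesis holds for large $L$. With the resulting $F$, define
\[
l(\bb)=\langle\one_\sD,\bb\rangle-\tfrac m2\|\bb\|_2^2-F(\bb).
\]
This function satisfies Definition~\ref{def:rsc} everywhere, since $m+2\theta=M$. For $\sS\subseteq\sD$, the gradient $\nabla l(\one_\sS)=\one_{\sD\setminus\sS}+\bd^\sS$ vanishes on $\sS$. Thus $\bb^{(\sS)}=\one_\sS$ and $f(\sS)=|\sS|/2$. Under the $r$-sparsity constraint, $\OPT\ge r/2$.

\emph{The run.} Call an inner iteration \emph{regular} if $a_1\in\sD\setminus\sS$. We claim that, while all inner iterations are regular, each outer iteration adds exactly $L$ features of $\sD$. Consider one that starts from $\sS\subseteq\sD$, with $|\sS|<PL$ divisible by $L$. At least $r$ gradient entries equal $1$, and only those at $o_1,\dots,o_L$ can be larger. Hence $|\sT|=r$, and \eqref{eq:c} gives $t=1$. We show by induction that, at the start of inner iteration $i\le L$, exactly $i-1$ features have been added and
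\begin{equation}\label{eq:invariant}
(\sG_i\cup\dots\cup\sG_L)\setminus\sS\ \subseteq\ \sX\ \subseteq\ \sG_i\cup\dots\cup\sG_L\cup\{o_i,\dots,o_L\}.
\end{equation}
For $i=1$ this holds because $\sX=[n]$. In iteration $i$ we have $j^*\ne0$: if $i=1$, then $\sX_0$ omits only $\bigo(L^3)=o(n)$ features, and if $i>1$, then $\sX_0=\sX$ because $\sX$ was just filtered at $\sS$. By regularity, $|\sS_1|\equiv i\pmod L$. So $\sX_1$ omits $o_i$ and all of $\sG_i$, and it keeps every unselected feature of the later groups. In particular $|\sX_1|\le2|\sG_i|/L^3+L=o(|\sX|)$. Hence $j^*=1$ and \eqref{eq:invariant} is preserved. For $i=L$ we get $\sX_1=\emptyset$, which proves the claim.

By \eqref{eq:invariant}, $|\sX|\ge L^3-PL$, and at most $(P+1)L$ features lie outside $\sD\setminus\sS$. So an inner iteration that follows only regular ones is irregular with probability $\bigo(L^{-2})$. A union bound over at most $PL$ iterations shows that the output has value at most $PL/2$ with probability $1-\bigo(1/L)$. The expected ratio is thus at most $PL/r+\bigo(1/L)$, which tends to zero.
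\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
The proof uses two lemmas. The first compares $f$ with the additive function $w$.

\begin{lemma}\label{lem:additive}
Every $\sT\in\I$ satisfies $w(\sT)/(2M)\le f(\sT)\le w(\sT)/(2m)$.
\end{lemma}

\begin{proof}
Let $\bg=\nabla l(\zero)$. If $\bb$ is supported in $\sT$, then $(\zero,\bb)\in\Omega_r$, and Definition~\ref{def:rsc} gives
\[
\sum_{s\in\sT}\Big(g_s\beta_s-\frac M2\beta_s^2\Big)\le l(\bb)-l(\zero)\le\sum_{s\in\sT}\Big(g_s\beta_s-\frac m2\beta_s^2\Big).
\]
Maximize all three expressions over such $\bb$, using $\max_x(g_sx-cx^2/2)=w_s/(2c)$ for $c>0$.
\end{proof}

The second lemma shows that the output has large weight.

\begin{lemma}\label{lem:levels}
On every run, $(1-\varepsilon)^2w(\sO)\le p\,w(\sS^*)$ for all $\sO\in\I$.
\end{lemma}

\begin{proof}
Since $\sV_0\subseteq\sV_1\subseteq\cdots$, the solution at the end of phase $i$ is a base of $\sV_i$. The feasible set $\sO\cap\sV_i$ extends to another base of $\sV_i$, so Definition~\ref{def:psystem} gives $|\sO\cap\sV_i|\le p|\sS^*\cap\sV_i|$. For each $u\in(t_K,t_0]$ there is an $i$ with $(1-\varepsilon)u\le t_i<u$, and hence
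\[
|\{s\in\sO\colon w_s\ge u\}|\le p\,|\{s\in\sS^*\colon w_s\ge(1-\varepsilon)u\}|.
\]
The left side is at most $n$ for $u\le t_K$. It is zero for $u>t_0$, because $\sO\subseteq\Cond(\emptyset)$. Integrating over $u>0$ yields
\[
w(\sO)\le nt_K+\frac p{1-\varepsilon}\,w(\sS^*).
\]
Phase $0$ selects a feature of weight $t_0$, so $nt_K\le ne^{-\varepsilon K}t_0\le\varepsilon\,w(\sS^*)$. Finally, $\varepsilon+p/(1-\varepsilon)\le p/(1-\varepsilon)^2$ since $p\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The output is feasible by construction. For an optimal set $\sO$, Lemmas~\ref{lem:additive} and~\ref{lem:levels} give
\[
f(\sS^*)\ge\frac{w(\sS^*)}{2M}\ge\frac{(1-\varepsilon)^2}{p}\,\frac{w(\sO)}{2M}\ge\frac{(1-\varepsilon)^2}{p}\,\frac mM\,\OPT.
\]
Since $1-e^{-x}\le x$ and $m/M\le1$, this implies \eqref{eq:Qp}. With $p=1$, it implies \eqref{eq:Qs}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}
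Put $b=\sqrt r/\ln n$ and $\delta=1/(2b)$. For a step that starts with solution $\sS$ and pool $\sX$, let
\[
\sX_j\coloneqq\sX\cap\Cond(\sS\cup\{a_1,\dots,a_j\}).
\]
Since $\I$ is closed under subsets, the pool after the step is $\sX_J$. Call the step \emph{long} if $J>b$, and \emph{shrinking} if $|\sX_J|\le e^{-\delta}|\sX|$.

\begin{lemma}\label{lem:step}
Given all earlier random choices, a step is long or shrinking with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix $1\le j\le|\sX|$ and condition on $a_1,\dots,a_j$, which determine $\sX_j$. Suppose that $|\sX_j|>e^{-\delta}|\sX|$. The next feature $a_{j+1}$ is uniform on a subset of $\sX$ that contains $\sX_j$. So it lies in $\sX_j$ with probability at least $e^{-\delta}\ge1-\delta$, and in that case $J>j$. Hence
\[
\mathbb{P}\big(J=j\text{ and the step is not shrinking}\big)\le\delta.
\]
We always have $J\ge1$, since $\sX\subseteq\Cond(\sS)$. Summing over $1\le j\le b$ shows that the step is neither long nor shrinking with probability at most $b\delta=1/2$.
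\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
The gradient is queried only in Line~1. Let $N$ be the number of steps. The algorithm uses at most $2N+1$ rounds of at most $n$ independence queries each. Every step adds a feature, so $N\le r$, which gives the bound on the number of calls.

At most $r$ features are selected, so the whole run has at most $r/b=\sqrt r\ln n$ long steps. The pools of the steps in one phase are nested and have sizes between $1$ and $n$. So each phase has at most $1+\delta^{-1}\ln n=1+2\sqrt r$ shrinking steps. By Lemma~\ref{lem:step}, the expected number of steps that are long or shrinking is at least $\sum_{k\ge1}\frac12\mathbb{P}(N\ge k)=\frac12\E[N]$. Therefore
\[
\tfrac12\E[N]\le\sqrt r\ln n+(K+1)(1+2\sqrt r)\le7K\sqrt r,
\]
where we used $K\ge\max\{1,\ln n\}$ and $r\ge1$. Thus $\E[2N+1]\le1+28K\sqrt r$.
\end{proof}

\end{document}
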